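# Learning Low Logit Rank Language Models with Near-Optimal Queries and Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golowich, Liu and Shetty showed that a language model whose logit matrices are close on average to rank $d$ can be learned from logit queries in polynomial time. For sequences of length $T$ over $q$ tokens, their algorithm reaches total variation error $\varepsilon$ with $\tilde O(T^{13}q^4d^4/\varepsilon^4)$ queries. It needs the average approximation error to be at most about $\varepsilon^9/(T^{31}q^4d^{9.5})$.

We give a polynomial-time algorithm that makes $\tilde O(Tqd^2+T^2qd+T^2d/\varepsilon)$ queries and tolerates average error about $\varepsilon^2/(T^3q^3d)$. We also prove lower bounds. For every fixed alphabet of at least four tokens, they show that the query complexity and the tolerance are both optimal in $T$, $d$ and $\varepsilon$, up to logarithmic factors. The algorithm needs only a weaker notion of approximation, for which its tolerance is optimal in $q$ as well.

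## 1 Introduction

Many language model interfaces reveal next-token log-probabilities for any prefix that the user submits. How many such queries does it take to copy the model? Without structural assumptions, the answer is exponential in the sequence length.

Golowich, Liu and Shetty [GLS25a] found a useful structure in trained models: matrices of logits, indexed by prefixes and continuations, are close to low rank. In [GLS25b] they proved that an average-case form of this property suffices for polynomial-time learning. The exponents in their theorem are large, which raises two questions.

- How many logit queries does learning require?
- Given the quality of the low-rank approximation, what accuracy can an efficient learner reach?

For fixed alphabets we answer both questions up to logarithmic factors, with one algorithm that attains both bounds at once.

### 1.1 Low Logit Rank

Let $\Sigma$ be an alphabet of size $q\ge2$, and let $T\ge2$. A *language model* $M$ is a distribution on $\Sigma^T$ with full support. We write $M_{s:t}$ for the marginal law of $y_{s:t}$, and denote concatenation by juxtaposition. For a string $u$ with $|u|<T$ and a token $z$, the mean-centered logit is
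$$L(uz)=\log M(z\mid u)-\frac1q\sum_{z'\in\Sigma}\log M(z'\mid u).$$
A *logit query* at $u$ returns the vector $L(u\,\cdot)\in\mathbb R^\Sigma$. This is the learner's only access to $M$. It can draw a sample from $M$ with $T$ queries.

For $0\le s<T$, the *logit matrix at cut $s$* has a row for each history $h\in\Sigma^s$ and a column for each nonempty future $f$ of length at most $T-s$. Its $(h,f)$ entry is $L(hf)$.

**Definition 1.1** ([GLS25b, Definitions 1.6 and 4.3]). The model $M$ has *$\varepsilon_{\rm avg}$-approximate $\alpha$-bounded logit rank $d$* if there are matrices $R_s(h,f)=\langle\phi_s(h),\psi_s(f)\rangle$, with all vectors in $\mathbb R^d$ and of norm at most $\alpha$, such that for all $0\le s<t\le T$,
$$\mathbb E\,|L(hvz)-R_s(h,vz)|\le\varepsilon_{\rm avg}.$$
Here $h\sim M_{1:s-1}\times{\rm Unif}(\Sigma)$, $v\sim M_{s+1:t-1}$ and $z\sim{\rm Unif}(\Sigma)$ are independent, and $h$ is empty if $s=0$.

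We will not need the uniform token at the end of the history. It is enough to control strings spliced from two independent samples.

**Definition 1.2.** For $\Lambda\ge1$, write $M\in\mathcal C(d,\eta,\Lambda)$ if there are matrices $R_s$, of rank at most $d$ and with entries in $[-\Lambda,\Lambda]$, such that the *splice errors*
$$e_{s,t}(y,y')=\max_{z\in\Sigma}\big|L(y_{1:s}\,y'_{s+1:t-1}\,z)-R_s(y_{1:s},\,y'_{s+1:t-1}\,z)\big|$$
satisfy $\mathbb E\,e_{s,t}(y,y')\le\eta$ for all $0\le s<t\le T$, where $y,y'\sim M$ are independent.

We have $M_{1:s}\le q\cdot(M_{1:s-1}\times{\rm Unif})$ pointwise, and a maximum of $q$ nonnegative numbers is at most $q$ times their average. Hence
$$\text{Definition 1.1 implies } M\in\mathcal C\big(d,\ q^2\varepsilon_{\rm avg},\ \max\{1,\alpha^2\}\big).\tag{1}$$

### 1.2 Our Contributions

Tildes hide factors polylogarithmic in $T,q,d,\Lambda,1/\varepsilon$ and $1/\delta$.

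**Theorem 1.1** (Main theorem; informal version of Theorem 5.9). *Let $M\in\mathcal C(d,\eta,\Lambda)$ and $\varepsilon\ge\tilde\Omega(\sqrt{T^3qd\,\eta})$. There is a polynomial-time algorithm that makes*
$$\tilde O\big(Tqd^2+T^2qd+T^2d/\varepsilon\big)$$
*logit queries and, with probability $1-\delta$, outputs an efficiently sampleable distribution within total variation distance $\varepsilon$ of $M$. Under Definition 1.1, it suffices that $\varepsilon\ge\tilde\Omega(\sqrt{T^3q^3d\,\varepsilon_{\rm avg}})$.*

In the following lower bounds, $C_0$ is a large absolute constant and $c_0>0$ is a small one. The learner may be randomized, improper and computationally unbounded, and must succeed with probability $2/3$.

**Theorem 1.2** (Queries). *Let $q\ge4$, $d\ge C_0$, $\varepsilon\le c_0$ and $T\ge C_0\log(d/\varepsilon)$. Learning $\mathcal C(d,0,C_0\log(Tq/\varepsilon))$ to error $\varepsilon$ requires*
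$$\Omega\Big(Tqd^2+\frac{T^2d}{\varepsilon\log^2(Td/\varepsilon)}\Big)\text{ queries.}$$

**Theorem 1.3** (Error). *Let $q\ge4$, $d\ge C_0$, $T\ge C_0\log d$ and $\eta,\varepsilon_{\rm avg}\in(0,1]$. Each of the following tasks requires $2^{c_0\min\{T,\sqrt d\}}$ queries.*

*(a) Learning $\mathcal C(d,\eta,C_0q^2\log(Tq/\eta))$ to error $c_0\min\{1,\sqrt{T^3qd\,\eta}\}$.*

*(b) Learning the models of Definition 1.1 to error $c_0\min\{1,\sqrt{T^3q^2d\,\varepsilon_{\rm avg}}\}$, where $\alpha$ is a fixed polynomial in $T$, $q$ and $\log(2/\varepsilon_{\rm avg})$.*

The table compares these results under Definition 1.1, with logarithms omitted.

| | Queries | Tolerated $\varepsilon_{\rm avg}$ |
|---|---|---|
| [GLS25b, Theorem 5.14] | $T^{13}q^4d^4/\varepsilon^4$ | $\varepsilon^9/(T^{31}q^4d^{9.5})$ |
| Theorem 1.1 | $Tqd^2+T^2qd+T^2d/\varepsilon$ | $\varepsilon^2/(T^3q^3d)$ |
| Limits from Theorems 1.2 and 1.3 | $Tqd^2+T^2d/\varepsilon$ | $\varepsilon^2/(T^3q^2d)$ |

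Up to logarithms, the query bound is optimal whenever $T=O(d)$ or $q=O(1/\varepsilon)$. This includes every fixed alphabet with $q\ge4$. In this range, tolerating nearly the largest possible approximation error costs no more queries than learning a model of exact rank $d$.

The bound in Theorem 1.3 is superpolynomial when, for example, $T$ and $d$ are polynomially related and the other parameters are polynomially bounded. In that regime, the best error that a polynomial-query learner can achieve on $\mathcal C(d,\eta,\Lambda)$ is
$$\tilde\Theta\big(\min\{1,\sqrt{T^3qd\,\eta}\}\big).$$
Two gaps in the dependence on $q$ remain, and Section 7 lists them.

## 2 Technical Overview

We keep one central idea of [GLS25b]. To predict the token after a prefix $u$, we express every prefix of $u$ as a bounded combination of stored histories, using a single convex program. Consecutive combinations must agree on the stored futures. What changes is how the stored histories (rows) and futures (columns) are chosen.

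### 2.1 Finding rows by duality

In [GLS25b], each new column causes the rows at every position to be recomputed from a large fresh sample. We never discard a row, and we add one only when the program fails.

**Main Idea 2.1.** *A dual certificate of failure is a telescoping sum over positions. Binary search on this sum finds one row that doubles a determinant.*

If every cut has at most $k$ columns, then each pair of a position and a token receives only $\tilde O(k)$ rows. Each row costs $\tilde O(k)$ queries.

### 2.2 Finding columns by randomized search

When the program succeeds but predicts badly, the prediction error telescopes into one discrepancy per cut. A discrepancy may reveal a new direction of the low-rank matrix, or it may be approximation error. A fixed threshold separating these cases would have to be very small, and would lose polynomial factors in the tolerance.

**Main Idea 2.2.** *Add a column with probability at most twice its discrepancy. Randomized binary search achieves this while inspecting only $O(\log T)$ cuts.*

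A volume argument shows that only $\tilde O(d)$ added columns per cut have discrepancy well above their approximation error. The expected number of other columns is linear in the total approximation error. We therefore never need all queried entries to be accurate.

### 2.3 Putting it together

The algorithm runs for $n$ rounds. It needs about $q$ times more rows than columns, so only $n/q$ rounds look for columns. The other rounds sample from the current hypothesis, and query $M$ only after finding a prefix on which the program fails.

About $n^2/q$ pairs of samples could be spliced at a given cut, and each pair has total expected error at most $T\eta$. This gives $k=\tilde O(d+n^2T\eta/q)$. The average error of the $n$ hypotheses is then
$$\tilde O(Tqk/n)=\tilde O(Tqd/n+nT^2\eta).$$
Balancing the two terms gives the rate $\sqrt{T^3qd\,\eta}$.

## 3 Related Work

**Low logit rank.** The paper [GLS25a] introduced logit rank, gave a query algorithm for the exact case, and showed that low logit rank models can copy strings. We use copying in Section 6. The closest work is [GLS25b], whose main theorem is the best published guarantee we know under Definition 1.1. We take four ideas from it: the joint program over all positions, the addition of futures that witness a discrepancy, the telescoping of the prediction error, and the observation that queries are splices of samples. Models of low rank in probability space, a different class, are learned from conditional queries in [MKKZ23, LM25].

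**Automata learning.** Growing a table from counterexamples goes back to Angluin [Ang87], and binary search within a counterexample to Rivest and Schapire [RS93]. For weighted automata, see [BBB+00] and the nearly tight query bounds of [BBM06]. Those algorithms rely on exact linear dependence. They already give query counts of the form "alphabet size times rank squared", and we claim no novelty for such an upper bound when $\eta=0$. The behavior of Angluin's algorithm under noise is studied experimentally in [KHY+22].

**Tools.** Lemma 5.2 is a variant of the determinant arguments used for greedy reduced bases [DPW13]. Lemma 5.8 uses the standard elliptical potential [LS20, Chapter 19]. Our trials use the token-by-token maximal coupling familiar from speculative decoding [LKM23]. Averaging the hypotheses is the usual online-to-batch conversion, and Lemma 6.1 follows Assouad's method.

## 4 Algorithm

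### 4.1 The table and its hypothesis

Norms are Euclidean unless marked otherwise, and $x_+=\max\{x,0\}$. Operations on real numbers have unit cost. The algorithm has one parameter, the number of rounds $n$, and we put $\lambda=1/(nT)$.

The algorithm keeps lists $H_{s,a}$ of strings of length $s-1$, for $1\le s<T$ and $a\in\Sigma$. It also keeps lists $F_s$ of futures at cut $s$, for $0\le s<T$. All lists start empty and may contain repeats. The *table* consists of the matrices
$$A_{s,a}=\big(L(hf)\big)_{h\in H_{s,a},\,f\in F_{s-1}},\qquad B_{s,a}=\big(L(haf)\big)_{h\in H_{s,a},\,f\in F_s},$$
the row vector $B_0=(L(f))_{f\in F_0}$, the first-token logits $L(\cdot)$, and the vectors $L(ha\,\cdot)$ for $h\in H_{s,a}$. Whenever a list grows, the algorithm queries the new entries.

Fix $u\in\Sigma^m$ with $1\le m<T$, and abbreviate $A_s=A_{s,u_s}$ and $B_s=B_{s,u_s}$. Set $c_0=1$. For vectors $c_s\in\mathbb R^{H_{s,u_s}}$, $1\le s\le m$, define the residuals
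$$r_s(c)=B_s^\top c_s-A_{s+1}^\top c_{s+1}\in\mathbb R^{F_s}\qquad(0\le s<m),$$
and let $r(c)$ be their concatenation. The program for $u$ is
$$\text{minimize }\|r(c)\|\quad\text{subject to }\|c_s\|\le1\text{ for }1\le s\le m.\tag{2}$$

We use a fixed deterministic solver that returns a feasible point within $\lambda/4$ of the optimum. The ellipsoid method does this in time polynomial in the dimensions, $\log(1/\lambda)$, and the logarithm of a bound on the entries [GrLS88]. The same holds for the dual program below.

Call $u$ *accepted* if the returned point satisfies $\|r(c)\|\le\lambda$, and *rejected* otherwise. For accepted $u$, put
$$\hat L(uz)=\sum_{h\in H_{m,u_m}}c_m(h)\,L(h\,u_m\,z).$$
The empty string is always accepted, with $\hat L(\cdot)=L(\cdot)$.

The *hypothesis* $\hat M$ of the table is the autoregressive model whose next-token law is ${\rm softmax}(\hat L(u\,\cdot))$ after an accepted prefix and uniform after a rejected one. It can be evaluated and sampled without queries.

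### 4.2 Algorithm description

Two procedures look for counterexamples.

**Trial.** Draw $y\sim M$. For $m=0,\dots,T-1$:

1. If $y_{1:m}$ is rejected, stop with a *stall* at $y_{1:m}$.
2. Otherwise, with probability $\big(1-\hat M(y_{m+1}\mid y_{1:m})/M(y_{m+1}\mid y_{1:m})\big)_+$, stop with a *miss* at $y_{1:m}$.

If the loop finishes, the trial *passes*.

**CheapTrial.**

1. Draw a sequence from $\hat M$. If it has no rejected prefix, stop.
2. Let $u$ be its shortest rejected prefix, and query $M$ along $u$.
3. Report a stall at $u$ with probability $\prod_{i\le|u|}\min\{1,\,M(u_i\mid u_{1:i-1})/\hat M(u_i\mid u_{1:i-1})\}$.

Two more procedures update the table. In both, $m=|u|$. To bisect an integer interval $[i,j]$ means to split it into $[i,k]$ and $[k,j]$, where $k=\lfloor(i+j)/2\rfloor$. The quantities $U_s$ and $V_s$ below are evaluated only at the $O(\log T)$ endpoints that the search meets.

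**AddRow($u$)**, for rejected $u$.

1. Maximize $\Psi(b)=\min_c\langle b,r(c)\rangle$ over $b=(b_0,\dots,b_{m-1})$ with $\|b\|\le1$, to within $\lambda/4$. The minimum is over the feasible set of (2), and (4) below gives it in closed form. Put $b_m=0$.
2. For $0\le s\le m$, define
$$P_s=\sum_{f\in F_s}b_s(f)L(u_{1:s}f),\qquad U_s=P_s+\sum_{i=1}^s\|A_ib_{i-1}-B_ib_i\|.$$
3. Starting from $[0,m]$, repeatedly bisect and keep a half $[i,j]$ with the larger value of $(U_i-U_j)/(j-i)$.
4. On reaching $[s-1,s]$, append $u_{1:s-1}$ to $H_{s,u_s}$.

**AddColumn($u$)**, for accepted $u$ with $\hat L(u\,\cdot)\ne L(u\,\cdot)$.

1. Let $c$ be the solver's output for $u$. Let $z$ be the first token maximizing $|L(uz)-\hat L(uz)|$, and let $\omega$ be the sign of $L(uz)-\hat L(uz)$.
2. Define $V_0=L(uz)$ and $V_s=\sum_{h\in H_{s,u_s}}c_s(h)L(h\,u_{s:m}\,z)$ for $1\le s\le m$. Thus $V_m=\hat L(uz)$.
3. Give $[i,j]$ the weight $(\omega(V_i-V_j))_+$. Starting from $[0,m]$, repeatedly bisect and choose a half with probability proportional to its weight.
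4. On reaching $[s,s+1]$, append $u_{s+1:m}z$ to $F_s$. Call $|V_s-V_{s+1}|$ the *discrepancy* of this column.

**Algorithm 1.** For $j=1,\dots,n$, let $\hat M_j$ be the current hypothesis, and do one of the following.

- With probability $1/q$, run a *column round*: run Trial, and on a miss at $u$ call AddColumn($u$).
- Otherwise run a *row round*: run CheapTrial, and on a stall at $u$ call AddRow($u$).

Output the mixture $\bar M=\frac1n\sum_j\hat M_j$. To sample from it, choose $j$ uniformly and sample from $\hat M_j$.

## 5 Analysis of the Algorithm

### 5.1 Technical preliminaries

We begin with a standard concentration bound.

**Lemma 5.1.** *Let $X_1,X_2,\dots\in[0,1]$ be a finite adapted sequence with conditional means $p_1,p_2,\dots$. Each of the following holds with probability at least $1-\gamma$:*
$$\sum X_j\le2\sum p_j+2\ln(1/\gamma),\qquad\sum p_j\le2\sum X_j+2\ln(1/\gamma).$$

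*Proof.* By convexity, the conditional means of $e^{X_j}$ and $e^{-X_j}$ are at most $e^{2p_j}$ and $e^{-p_j/2}$. So $\exp\sum(X_j-2p_j)$ and $\exp\sum(p_j/2-X_j)$ have expectation at most $1$. Apply Markov's inequality. ∎

The next lemma bounds the number of columns whose discrepancy dominates their own error. Different columns may have very different scales.

**Lemma 5.2.** *Let $x_j=v_j+w_j$, $1\le j\le k$, be vectors in a Euclidean space. Suppose the $v_j$ lie in a subspace of dimension at most $D$ and have norm at most $Y$. Suppose there are vectors $\Delta_j$ with $\|\Delta_j\|^2\le2$ such that*
$$\sum_{i<j}\langle\Delta_j,x_i\rangle^2\le\lambda^2,\qquad\theta_j:=|\langle\Delta_j,x_j\rangle|\ge4(\|w_j\|+\lambda).$$
*Then $k\le D\log_2(1+kY/\lambda)$.*

*Proof.* Adjoin $k$ coordinates with unit vectors $\mathbf e_1,\dots,\mathbf e_k$, and put
$$\tilde x_j=\frac{(x_j,\lambda\mathbf e_j)}{\theta_j},\qquad\tilde\Delta_j=\Big(\Delta_j,\ -\frac1\lambda\sum_{i<j}\langle\Delta_j,x_i\rangle\mathbf e_i\Big).$$
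Then $\|\tilde\Delta_j\|^2\le3$. Also $\langle\tilde\Delta_j,\tilde x_i\rangle=0$ for $i<j$, and $|\langle\tilde\Delta_j,\tilde x_j\rangle|=1$. So each $\tilde x_j$ is at distance at least $1/2$ from the span of its predecessors, and
$$\|\tilde x_1\wedge\dots\wedge\tilde x_k\|\ge2^{-k}.$$

Split $\tilde x_j$ as $(v_j,0)/\theta_j+(w_j,\lambda\mathbf e_j)/\theta_j$. The two parts have norms at most $Y/(4\lambda)$ and $1/4$. Expand the wedge product by multilinearity. Terms with more than $D$ factors of the first kind vanish. Hadamard's inequality bounds the others, so
$$2^{-k}\le4^{-k}\sum_{i\le D}\binom ki(Y/\lambda)^i\le4^{-k}(1+kY/\lambda)^D.\qquad∎$$

### 5.2 Settings of the parameters

Fix $\varepsilon,\delta\in(0,1/2]$ and a large absolute constant $K$. Put
$$\ell_0=\ln\frac{Tqd\Lambda}{\varepsilon\delta},\qquad n=\Big\lceil\frac{KTqd\,\ell_0^3}{\varepsilon}\Big\rceil,\qquad N=\frac nq,\qquad\ell=\ln\frac{nT\Lambda}{\delta}.$$
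Then $\ell_0\le\ell=O(\ell_0+\ln K)$ and $N\ge\ln(8/\delta)$. For the rest of this section, assume that $M\in\mathcal C(d,\eta,\Lambda)$ with
$$\eta\le\frac{\varepsilon^2}{4K^2T^3qd\,\ell_0^5},\qquad\text{which gives}\qquad nNT\eta\le d\ell.\tag{3}$$
Until $K$ is chosen in Section 5.5, implied constants do not depend on it.

### 5.3 Supporting lemmas: a single round

**Lemma 5.3.** *Fix a table, and let $\rho$ and $\kappa$ be the probabilities that Trial stalls and misses. Then:*

*(a) $D_{\rm TV}(M,\hat M)\le\rho+\kappa$.*

*(b) For each $u$, Trial and CheapTrial stall at $u$ with the same probability.*

*(c) CheapTrial makes a query with probability at most $\rho+\kappa$.*

*Proof.* Put $\nu(u)=\prod_{i\le|u|}\min\{M(u_i\mid u_{1:i-1}),\hat M(u_i\mid u_{1:i-1})\}$. Let $\mathcal A\subseteq\Sigma^T$ be the set of sequences with no rejected prefix. The probability of passing is
$$1-\rho-\kappa=\sum_{y\in\mathcal A}\nu(y)\le\sum_{y\in\mathcal A}\min\{M(y),\hat M(y)\}.$$
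The right side is at most $1-D_{\rm TV}(M,\hat M)$, which proves (a). It is also at most $\hat M(\mathcal A)$, which proves (c).

Either procedure can stall at $u$ only if $u$ is rejected and all its proper prefixes are accepted. In that case both do so with probability $\nu(u)$. ∎

**Lemma 5.4.** *Suppose AddRow appends a string to $H_{s,a}$. Let $W=[A_{s,a}\ B_{s,a}]$ before the update, let $w$ be its new row, and put $\mu=\lambda/(2T)$. Then $w^\top(W^\top W+\mu^2\,{\rm Id})^{-1}w\ge1$.*

*Proof.* Since $u$ is rejected, the optimum of (2) exceeds $3\lambda/4$. By the minimax theorem, this optimum equals $\max_{\|b\|\le1}\Psi(b)$. So the computed $b$ has $\Psi(b)\ge\lambda/2$.

Collecting the terms in each $c_i$ gives $\langle b,r(c)\rangle=B_0b_0-\sum_{i=1}^mc_i^\top(A_ib_{i-1}-B_ib_i)$. Since $P_0=B_0b_0$ and $P_m=0$,
$$\Psi(b)=B_0b_0-\sum_{i=1}^m\|A_ib_{i-1}-B_ib_i\|=U_0-U_m.\tag{4}$$

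The slope $(U_i-U_j)/(j-i)$ never decreases during the search, so $U_{s-1}-U_s\ge\mu$. Put $g=(b_{s-1},-b_s)$. Then $\|g\|\le1$ and
$$\langle w,g\rangle=P_{s-1}-P_s\ge\|Wg\|+\mu.$$
Hence $\langle w,g\rangle^2\ge g^\top(W^\top W+\mu^2\,{\rm Id})g>0$. The claim follows from Cauchy–Schwarz. ∎

**Lemma 5.5.** *Fix the table and the sample $y$ of a column round. Let $0\le s<m<T$, with $u=y_{1:m}$ accepted. The probability that the round misses at $u$ and then appends to $F_s$ is at most $2|V_s-V_{s+1}|$, where $V$ is defined from $u$ as in AddColumn.*

*Proof.* Changing logits by at most $x$ in sup norm changes log-probabilities by at most $2x$. Since $1-e^{-2x}\le2x$, a miss at $u$ has probability at most
$$2\|L(u\,\cdot)-\hat L(u\,\cdot)\|_\infty=2|V_0-V_m|.$$

The weights of the two halves of an interval sum to at least its own weight. By induction, the search visits each interval with probability at most its weight divided by $|V_0-V_m|$. Apply this to $[s,s+1]$ and multiply the two bounds. ∎

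### 5.4 Supporting lemmas: the size of the table

Consider the *ideal process*, which uses Trial in place of CheapTrial in row rounds and ignores misses there. By Lemma 5.3(b), its sequence of round types and tables has the same law as that of Algorithm 1. In this subsection we analyze the ideal process.

Round $j$ of this process uses an independent sample $y^j\sim M$. Draw one more sample $y^0$, and let $I$ consist of $0$ and the indices of the row rounds. Each round appends at most one string, with the following properties.

- An entry $h$ of $H_{s,a}$ created in round $i$ satisfies $ha=y^i_{1:s}$, and $i\in I$. Different entries have different indices. We give the row $B_0$ the index $0$.
- An entry of $F_s$ created in round $j$ has the form $y^j_{s+1:t-1}z$, and $j\notin I$.

In particular, rows and columns never come from the same sample. Define
$$g_s(y)=\sum_{t>s}\mathbb E_{y'\sim M}\,e_{s,t}(y,y'),\qquad Z_s=\sum_{i\in I}\min\{1,Ng_s(y^i)\},\qquad\Lambda'=\Lambda+\frac{16n^2T^2}{\delta}.$$

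**Lemma 5.6.** *With probability at least $1-3\delta/8$, all of the following hold.*

*(a) There are at most $4N$ column rounds.*

*(b) $Z_s=O(d\ell)$ for every $s$.*

*(c) $|L(y^i_{1:s}\,y^j_{s+1:t-1}\,z)|\le\Lambda'$ for all $i\ne j$, all $s<t$ and all $z$.*

*Proof.* We show that each part fails with probability at most $\delta/8$. Part (a) follows from Lemma 5.1 and $N\ge\ln(8/\delta)$.

For (b), condition on $I$. The summands of $Z_s$ are independent, with means at most $NT\eta$. Lemma 5.1, a union bound over $s$, and (3) give
$$Z_s\le2(n+1)NT\eta+2\ln(8T/\delta)=O(d\ell).$$

For (c), the sum of $e_{s,t}(y^i,y^j)$ over all $i\ne j$ and $s<t$ has expectation at most $2n^2T^2$, since $\eta\le1$. Apply Markov's inequality and the bound $|R_s|\le\Lambda$. ∎

**Lemma 5.7.** *With probability at least $1-\delta/2$, the conclusions of Lemma 5.6 hold and every list $F_s$ has final size $O(d\ell^2)$.*

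*Proof.* Condition on the round types and on all the samples $(y^i)_{i\in I}$. The samples of the column rounds remain independent draws from $M$. Fix a cut $s$.

Call $i\in I$ *light* if $Ng_s(y^i)\le1$, and *heavy* otherwise. There are at most $Z_s$ heavy indices, and
$$\sum_{i\text{ light}}g_s(y^i)\le Z_s/N.\tag{5}$$

For a future $f$ at cut $s$, let $x_f=(L(y^i_{1:s}f))_{i\in I}$. Define $w_f\in\mathbb R^I$ by
$$w_f(i)=\begin{cases}L(y^i_{1:s}f)-R_s(y^i_{1:s},f)&\text{if $i$ is light,}\\0&\text{if $i$ is heavy.}\end{cases}$$
The vectors $v_f=x_f-w_f$ agree with columns of $R_s$ on the light coordinates. They therefore lie in a subspace of dimension at most $d+Z_s$.

Call a column $f$ with discrepancy $\theta$ *clean* if $\theta\ge4(\|w_f\|+\lambda)$, and *noisy* otherwise. We count the two kinds separately.

*Noisy columns.* Fix the past before a column round, and let $y$ be that round's sample. Each $m>s$ with $y_{1:m}$ accepted determines one candidate $f=y_{s+1:m}z$ and its discrepancy $\theta$. By Lemma 5.5, the candidate is appended with probability at most $2\theta$. If it is noisy, then
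$$2\theta<8\|w_f\|+8\lambda\le8\|w_f\|_1+8\lambda\le8\sum_{i\text{ light}}e_{s,m+1}(y^i,y)+8\lambda.$$
Sum over $m$, average over $y$, and use (5). The round appends a noisy column to $F_s$ with conditional probability at most $8Z_s/N+8/n$.

Apply Lemma 5.1 with $\gamma=\delta/(8T)$, and take a union bound over $s$. Outside an event of probability $\delta/8$, parts (a) and (b) of Lemma 5.6 imply that each $F_s$ receives at most
$$64Z_s+16+2\ln(8T/\delta)=O(d\ell)$$
noisy columns.

*Clean columns.* Suppose $f$ is appended to $F_s$ by AddColumn($u$), with coefficients $c$. Define $\Delta\in\mathbb R^I$ by placing $c_s$ on the indices of $H_{s,u_s}$ (on index $0$ if $s=0$), and $-c_{s+1}$ on the indices of $H_{s+1,u_{s+1}}$. These index sets are disjoint, so $\|\Delta\|^2\le2$. By the definitions of $V$ and $r_s$,
$$\langle\Delta,x_f\rangle=V_s-V_{s+1},\qquad\sum_{f'\text{ already in }F_s}\langle\Delta,x_{f'}\rangle^2=\|r_s(c)\|^2\le\lambda^2.$$
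The last inequality holds because $u$ is accepted.

So the clean columns, in order of arrival, satisfy the hypotheses of Lemma 5.2 with $D\le d+Z_s$. By Lemma 5.6(c), we may take $Y=\sqrt{n+1}\,\Lambda'$. There are at most $n$ columns in total, so the number of clean ones is at most
$$(d+Z_s)\log_2(1+nY/\lambda)=O(d\ell^2).\qquad∎$$

**Lemma 5.8.** *On the event of Lemma 5.7, every list $H_{s,a}$ has final size $O(d\ell^3)$.*

*Proof.* With $W$ and $\mu$ as in Lemma 5.4, consider
$$\Phi=\det({\rm Id}+\mu^{-2}W^\top W)=\det({\rm Id}+\mu^{-2}WW^\top).$$
Initially $\Phi=1$. Appending a column to $W$ adds a positive semidefinite matrix to $WW^\top$, so it cannot decrease $\Phi$. Appending a row at least doubles $\Phi$, by Lemma 5.4 and the matrix determinant lemma.

At the end, $W$ has $O(d\ell^2)$ columns, at most $n$ rows, and entries bounded by $\Lambda'$. Hadamard's inequality gives
$$|H_{s,a}|\le\log_2\Phi\le O(d\ell^2)\cdot\log_2\big(1+n(\Lambda'/\mu)^2\big)=O(d\ell^3).\qquad∎$$

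### 5.5 Proof of the main theorem

**Theorem 5.9.** *There is an absolute constant $K$ with the following property. Let $\varepsilon,\delta\in(0,1/2]$ and $\ell_0=\ln(Tqd\Lambda/(\varepsilon\delta))$. Suppose that $M\in\mathcal C(d,\eta,\Lambda)$ with*
$$\eta\le\frac{\varepsilon^2}{4K^2\,T^3qd\,\ell_0^5}.$$
*Run Algorithm 1 with $n=\lceil KTqd\,\ell_0^3/\varepsilon\rceil$. With probability at least $1-\delta$, its output satisfies $D_{\rm TV}(M,\bar M)\le\varepsilon$, it makes*
$$O\big((Tqd^2+T^2qd+T^2d/\varepsilon)\,\ell_0^6\big)$$
*logit queries, and it runs in time ${\rm poly}(n)$. On this event, $\bar M$ can be sampled and evaluated in time ${\rm poly}(n)$ without queries.*

*Proof.* The bounds on list sizes, table entries and the number of column rounds depend only on the sequence of round types and tables. So they hold for Algorithm 1 with probability at least $1-\delta/2$. In that case the algorithm adds $O(Tqd\ell^3)$ rows and $O(Td\ell^2)$ columns.

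*Accuracy.* Let $\rho_j$ and $\kappa_j$ be the stall and miss probabilities for the table at the start of round $j$. Given the past, this round adds a row with probability $(1-1/q)\rho_j\ge\rho_j/2$. It adds a column with probability $\kappa_j/q$. Two applications of Lemma 5.1, each with $\gamma=\delta/8$, give
$$\sum_{j=1}^n(\rho_j+\kappa_j)=O(Tqd\ell^3).\tag{6}$$
By convexity and Lemma 5.3(a),
$$D_{\rm TV}(M,\bar M)\le\frac1n\sum_j(\rho_j+\kappa_j)=O\Big(\frac{(1+\ln K)^3}{K}\Big)\,\varepsilon.$$
Choose $K$ large enough that this is at most $\varepsilon$. From now on, $\ell=O(\ell_0)$.

*Queries.* Queries are made in five places.

1. Filling the table takes $O(Tqd\ell^3\cdot d\ell^2)$ queries.
2. Each AddRow evaluates $O(\log T)$ of the sums $P_s$, at $O(d\ell^2)$ queries each. The total is $O(Tqd^2\ell^6)$.
3. Each AddColumn evaluates $O(\log T)$ of the sums $V_s$, at $O(d\ell^3)$ queries each. The total is $O(Td^2\ell^6)$.
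4. The trials in column rounds take at most $4NT=O(T^2d\ell^3/\varepsilon)$ queries.
5. By Lemma 5.3(c), Lemma 5.1 with $\gamma=\delta/8$, and (6), only $O(Tqd\ell^3)$ calls to CheapTrial make any query. Each makes at most $T$, for a total of $O(T^2qd\ell^3)$.

The failure probabilities sum to $7\delta/8$.

*Time.* Each round solves $O(T)$ convex programs of polynomial size, with data bounded by $\Lambda'$. Sampling or evaluating any $\hat M_j$ also takes $O(T)$ such programs. ∎

Together with (1), this proves Theorem 1.1. Halting the algorithm when it exceeds its budget makes the query and time bounds hold on every run.

**Remark 5.1** (Inexact logits). Suppose the oracle returns a fixed function that is within $\gamma\le1/T$ of $L$ in sup norm, for example a rounding of $L$. This function defines a model $M'$ with $e^{-2T\gamma}\le M'/M\le e^{2T\gamma}$. Hence $D_{\rm TV}(M,M')\le2T\gamma$ and $M'\in\mathcal C(d,e^4(\eta+2\gamma),\Lambda)$, so the theorem can be applied to $M'$.

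## 6 Lower Bounds

Auxiliary notation in this section is independent of Sections 4 and 5. We take $\Sigma=\{0,\dots,q-1\}$.

### 6.1 A reduction from guessing

**Lemma 6.1.** *Let $G$ be even and $\zeta>0$. For $\xi\in[G]^{\mathcal I}$, let $M_\xi$ be a language model and $M^\circ_\xi$ a distribution on $\Sigma^T$. Suppose that:*

*(i) each logit query to $M_\xi$ can be answered using at most one test of the form "is $\xi_i=g$?";*

*(ii) $D_{\rm TV}(M_\xi,M^\circ_\xi)\le\zeta/40$;*

*(iii) $D_{\rm TV}(M^\circ_\xi,M^\circ_{\xi'})\ge\zeta\,d_H(\xi,\xi')/|\mathcal I|$, where $d_H$ is Hamming distance.*

*Then learning the family $(M_\xi)$ to error $\zeta/40$ requires at least $G|\mathcal I|/20$ queries.*

*Proof.* Draw $\xi$ uniformly, and run a learner that makes at most $Q$ queries. Choose $\hat\xi$ so that $M^\circ_{\hat\xi}$ is closest to its output. When the learner succeeds, $D_{\rm TV}(M^\circ_{\hat\xi},M^\circ_\xi)\le\zeta/10$. By (iii), $\hat\xi$ is then correct on at least $9/10$ of the coordinates. So the expected number of correct coordinates is at least $0.6|\mathcal I|$.

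Now fix $i$, the learner's coins, and all other coordinates of $\xi$. Simulate the learner, answering "no" to every test about $i$, until it halts or is about to make its $(G/2)$-th such test. The simulation produces at most $G/2-1$ tested values and at most one guess $\hat\xi_i$.

With probability at least $1/2$, the value $\xi_i$ is none of these. In that case the true run either gets coordinate $i$ wrong or tests it at least $G/2$ times. At most $2Q/G$ coordinates are tested that often. Hence $0.6|\mathcal I|\le|\mathcal I|/2+2Q/G$. ∎

We define each model by *scores* $S(uz)$, setting $M(\cdot\mid u)={\rm softmax}(S(u\,\cdot))$. Centering the scores is a linear operation on columns. It does not increase the rank at any cut, and it at most doubles the largest entry.

In each construction, call a token *forbidden* if $M^\circ$ gives it conditional probability zero. After any prefix in the support of $M^\circ$, the forbidden tokens will have total mass at most $qe^{-\beta}$ under $M$. The other tokens will have the same relative probabilities under $M$ and $M^\circ$. Consequently,
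$$D_{\rm TV}(M,M^\circ)\le Tqe^{-\beta}.\tag{7}$$

### 6.2 Hiding a table behind a window

Call $0$ the *blank*, $\#=q-1$ the *marker*, and the elements of $\Gamma=\{1,\dots,q-2\}$ *letters*. Let $J=\lfloor T/4\rfloor$, and choose $r$ with $d/16<2^r\le d/8$. For $w\ge2r+1$, put
$$X=\{1,2\}^r\times\Gamma^{w-2r}\times\{1,2\}^r.$$
The *payload* of $x\in X$ is $\pi(x)=x$ in the *plain* version and $\pi(x)=xx$ in the *copy* version. Let $W\in\{w,2w\}$ be its length. We will choose $w$ so that
$$W\le J,\qquad 4+W(w+1)\le d/2.\tag{8}$$

**The ideal distribution.** Let $p\in(0,1/2]$, $\mathcal I=[J]\times X$ and $\xi\in\{\pm1\}^{\mathcal I}$. Put $\chi(z)=\mathbf 1[z=1]-\mathbf 1[z=2]$.

With probability $1-p$, the distribution $M^\circ_\xi$ outputs $0^T$. Otherwise it draws $\sigma\in[J]$, $x\in X$ and $\tau\in\{2J+1,\dots,3J\}$ uniformly and independently, and outputs
$$0^{\sigma-1}\ \#\ \pi(x)\ 0\cdots0\ \#\ b\ 0\cdots0.$$
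The markers are at positions $\sigma$ and $\tau$. The token $b\in\{1,2\}$ has probability proportional to $\exp(\xi(\sigma,x)\chi(b))$. Call a string *well formed* if it is the length-$\tau$ prefix of such an output.

Flipping $\xi(\sigma,x)$ moves the law of $b$ by $\tanh1>1/2$ in total variation. So condition (iii) of Lemma 6.1 holds with $G=2$ and $\zeta=p/2$.

**The scores.** For an arbitrary prefix $u$, let $\sigma$ be its first marker position in $[1,J]$ and $\tau$ its first marker position in $(2J,3J]$, when these exist. Put $t=|u|+1$. The following rules describe the next token.

1. If $\sigma$ is undefined and $t\le J$, output $\#$ with probability $p/(J-(t-1)p)$, and a blank otherwise.
2. If $1\le t-\sigma\le w$, output a uniform element of the $(t-\sigma)$-th factor of $X$.
3. If $w<t-\sigma\le W$, copy $u_{t-w}$.
4. If $\sigma$ is defined, $\tau$ is undefined and $2J<t\le3J$, output $\#$ with probability $1/(3J-t+1)$, and a blank otherwise.
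5. If $\sigma$ is defined and $t=\tau+1$, output a uniform element of $\{1,2\}$.
6. In all other cases, output a blank.

Under rule 3, put $S_0(uz)=\beta(2u_{t-w}z-z^2)$. This equals $-\beta(z-u_{t-w})^2$ up to a term independent of $z$. Under the other rules, let $S_0(uz)$ be the logarithm of the stated probability, with $\log0$ replaced by $-\beta$.

Let $D_\sigma(uz)=\xi(\sigma,x)\chi(z)$ if $u$ is well formed with parameters $(\sigma,x)$, and let $D_\sigma(uz)=0$ otherwise. The model $M_\xi$ has scores $S_0+\sum_\sigma D_\sigma$. It satisfies (7). Each query depends on at most one bit of $\xi$, so condition (i) holds.

At cut $s$, the *offset* of $\sigma$ is $o=s-\sigma$. Call $\sigma$ *inner* if $r<o<W-r$. Let $R_s$ be the centered matrix of $S_0+\sum_{\sigma\text{ not inner}}D_\sigma$ at cut $s$.

**Lemma 6.2.** *Each $R_s$ has rank at most $d$. In the copy version, if $\beta\ge\ln(Tq/p)$, then $R_s$ has a factorization in $\mathbb R^d$ whose vectors have norm ${\rm poly}(T,q,\beta)$.*

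*Proof.* For $S_0$, divide the histories of length $s$ into classes.

- One class has $\sigma$ undefined.
- Three classes have $s\ge\sigma+W$, according to whether $\tau$ is undefined, equal to $s$, or less than $s$.
- There is one class for each $\sigma$ with $0\le s-\sigma<W$.

The row of $S_0$ is constant on each of the first four classes. On each remaining class, it is an affine function of the at most $w$ numbers $h_{\sigma+1},\dots,h_{\min\{s,\sigma+w\}}$. So $S_0$ has rank at most $4+W(w+1)\le d/2$.

For the matrices $D_\sigma$ with $\sigma$ not inner, there are four cases.

- Those with $o<0$ are supported on the row $0^s$, so their sum has rank at most $1$.
- Those with $o\ge W$ sum to a matrix of rank at most $2$. Each nonzero row is $\pm1$ times one of two fixed rows, depending on whether the history ends with the second marker.
- If $0\le o\le r$, then $D_\sigma$ has at most $2^o$ nonzero rows.
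- If $W-r\le o<W$, then a nonzero column is determined up to sign by its first $W-o$ tokens, which lie in $\{1,2\}$. So the rank is at most $2^{W-o}$.

These ranks sum to at most $2^{r+2}\le d/2$.

For the norm bound, the factorization of $S_0$ just described has $O(T^2)$ coordinates, each of size $O(\beta q^2)$. In the copy version, each of the $O(T)$ pieces in the second list factors through vectors of norm $O(1)$. This is immediate in the first two cases. In the third, the future contains a full copy of $x$, so each column has at most one nonzero entry. In the fourth, the history contains a full copy of $x$, so it determines the remaining $W-o$ letters. ∎

**Lemma 6.3.** *In the copy version, for all $s<t$,*
$$\mathbb E\,e_{s,t}(y,y')\le\eta_0:=\frac{128\,p^2}{J^3qd}+2Tqe^{-\beta}.$$
*The expectation in Definition 1.1 is at most $2\eta_0/q$.*

*Proof.* Each $D_\sigma$ is already centered, so the error matrix is $\sum_{\sigma\text{ inner}}D_\sigma$. Thus $e_{s,t}(y,y')$ is the indicator that the splice $y_{1:s}y'_{s+1:t-1}$ is well formed with an inner $\sigma$. By (7), drawing $y$ and $y'$ from $M^\circ_\xi$ changes the probability of this event by at most $2Tqe^{-\beta}$. We now draw them that way.

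Fix an inner $\sigma$ with offset $o$. For the splice to be well formed with this $\sigma$, three things must happen.

1. The first marker of $y$ is at $\sigma$. This has probability $p/J$.
2. The payload of $y'$ ends at $\sigma+W$, since $y'$ must have a letter there followed by a non-letter. Also, the second marker of $y'$ is at $t-1$. Together these have probability at most $p/J^2$.
3. The two halves of the spliced payload agree. Put $i=\min\{o,2w-o\}\ge r+1$. The independent uniform strings $x,x'\in X$ must then agree on their first $i$ coordinates if $o\le w$, and on their last $i$ coordinates otherwise. At least one of these coordinates ranges over $\Gamma$. So the conditional probability is at most $2^{-(i-1)}/(q-2)$.

Each value of $i$ arises from at most two offsets. The total probability is therefore at most
$$\frac{p^2}{J^3}\cdot\frac{4\cdot2^{-r}}{q-2}\le\frac{128\,p^2}{J^3qd}.$$

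For Definition 1.1, consider a history on which the error matrix is nonzero. It is a prefix of a well formed string and ends inside the payload. Its last token has conditional probability at least $1/q$ under $M^\circ_\xi$. Making that token uniform therefore cannot increase the ideal probability just computed, and (7) applies as before. Finally, only two of the $q$ values of $z$ carry any error. ∎

**Proof of Theorem 1.3.** Use the copy version with
$$w=\big\lfloor\min\{J/2,\sqrt d/4\}\big\rfloor,\qquad p=\min\Big\{\frac12,\frac{\sqrt{J^3qd\,\eta}}{16}\Big\},\qquad\beta=\ln\frac{100\,Tq}{p\eta}.$$
For large $C_0$, we have $w\ge2r+1$ and (8) holds. These choices give $\eta_0\le\eta$, and the entries of $R_s$ are $O(\beta q^2)=O(q^2\log(Tq/\eta))$. By Lemmas 6.2 and 6.3, every $M_\xi$ lies in the class of part (a).

Condition (ii) follows from (7), since $Tqe^{-\beta}\le p/100$. By Lemma 6.1, learning to error $p/80$ requires at least $|\mathcal I|/10\ge2^w/10$ queries. This proves (a).

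For (b), take $\eta=\min\{1,q\varepsilon_{\rm avg}/2\}$ and use the second statements of Lemmas 6.2 and 6.3. ∎

**Remark 6.1.** Problem 6.1 of [GLS25b] asks for an error guarantee with no polynomial dependence on $d$. Take $q=4$, $d=T^k$ and $\varepsilon_{\rm avg}=T^{-k}$, for any fixed $k\ge2$. By part (b), a small constant error then requires $2^{\Omega(T)}$ queries, while $\alpha\le T^{O(1)}$ with an exponent independent of $k$. So no polynomial-query algorithm has such a guarantee.

### 6.3 Proof of Theorem 1.2

It suffices to prove each term of the bound separately.

**The term $Tqd^2$.** Use the plain version with $w=2r+1$, $p=1/2$ and $\beta=\ln(200Tq)$. Condition (8) holds for large $C_0$. No $\sigma$ is inner, so Lemma 6.2 gives $M_\xi\in\mathcal C(d,0,O(\beta))$. Condition (ii) follows from (7). By Lemma 6.1, learning to error $1/160$ requires at least
$$|\mathcal I|/10=J\,4^r(q-2)/10=\Omega(Tqd^2)$$
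queries.

**The term $T^2d/\varepsilon$.** Cut the sequence into $m=\lfloor T/l\rfloor$ blocks of length $l=\lceil\log_2(Td/\varepsilon)\rceil+1$. For large $C_0$ we have $l\le T$, so $m\ge T/(2l)$.

Let $2^r$ be the largest power of two that is at most $d-1$. Let $G=2^k$ be the largest power of two that is at most $m/(80\varepsilon)$. For $\varepsilon\le1/320$, we have $G\ge m/(160\varepsilon)\ge2m$ and $r+k<l$. Put $\mathcal I=[m]\times\{0,1\}^r$, and let $\xi$ assign a key $\xi(i,a)\in\{0,1\}^k$ to each $(i,a)\in\mathcal I$.

Under $M^\circ_\xi$, block $i$ starts with a uniform address $a\in\{0,1\}^r$ and a uniform string $g\in\{0,1\}^k$. Next comes a flag, which is $1$ if $g=\xi(i,a)$ and $0$ otherwise. All other positions hold $0$. Extend this rule to arbitrary prefixes by prescribing flag $0$ whenever the current block contains a non-binary token. Define $M_\xi$ by giving score $0$ to allowed tokens and $-\beta$ to forbidden ones, where $\beta=\ln(Tq/\varepsilon)$.

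A row of the score matrix depends only on the part of the current block already read. That part is either a prefix of one of the $2^r$ strings $a\,\xi(i,a)$, or it is not, and all histories of the second kind share one row. So the rank is at most $2^r+1\le d$, and $M_\xi\in\mathcal C(d,0,2\beta)$.

We check the conditions of Lemma 6.1 with $\zeta=m/(2G)\ge40\varepsilon$. A query tests at most one key, which gives (i). Condition (ii) follows from (7).

For (iii), consider the event that some block $i$ starts with $a\,\xi(i,a)$, where $\xi(i,a)\ne\xi'(i,a)$. On this event, a sample from $M^\circ_\xi$ lies outside the support of $M^\circ_{\xi'}$. The blocks are independent, and their probabilities of causing the event sum to
$$\mu=\frac{d_H(\xi,\xi')}{2^rG}\le\frac mG\le1.$$
So the event has probability at least $1-e^{-\mu}\ge\mu/2=\zeta\,d_H(\xi,\xi')/|\mathcal I|$.

Lemma 6.1 now gives a lower bound of $Gm2^r/20=\Omega(m^2d/\varepsilon)$ queries, which is the claimed term. ∎

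## 7 Conclusions and Future Directions

For fixed alphabets, we have determined the query complexity and the attainable accuracy of learning approximately low logit rank models, up to logarithmic factors. Several questions remain.

**Large alphabets.** We have no lower bound matching the term $T^2qd$, which dominates when both $T\gg d$ and $q\gg1/\varepsilon$. Under Definition 1.1, our upper and lower bounds on the error also differ by a factor $\sqrt q$. This second gap is absent under Definition 1.2.

**Proper learning.** As in [GLS25b], our hypothesis solves a convex program for each token. We do not know whether a model of exact low logit rank can be output with comparable guarantees.

**Stronger assumptions.** The experiments in [GLS25b] suggest $\varepsilon_{\rm avg}\approx d^{-0.1}$, which our theorem does not cover. Theorem 1.3 shows that Definition 1.1 with such parameters does not imply efficient learnability. It would be useful to identify a further measurable property of trained models that excludes the instances of Section 6.2.
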